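# Bandwidths with zero error for kernel regression estimators at a fixed point, uniformly over a function class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how wide a range $[a_n,b_n]$ of bandwidths must be before every function $\varphi$ in a class has a bandwidth at which the Nadaraya–Watson estimator of $\mathbb E[\varphi(Y)|X=t]$, $t\in\mathbb R^d$, is exactly right. The kernel is non–negative, compactly supported and Hölder continuous, or else uniform, in which case we ask for a change of sign of the error. We assume a Hölder condition on the law at $t$, undersmoothing bandwidths whose windows contain polynomially many observations, and bounds of order $n^{o(1)}$ on the envelope and entropy of the standardized class. If $w_n$ is the Gaussian width of that class, the transition occurs, in probability, when $d\log(b_n/a_n)$ lies between $w_n^2/(2\theta)$ and $w_n^2/\delta$, where $\theta$ and $\delta$ depend only on the kernel. Orthonormal classes attain the first bound and convex cones the second. For much shorter ranges we find the exact asymptotic size of the largest error left by the best bandwidths. The main tool is a sharp converse to Gordon's inequality that requires no convexity of the class.

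**Keywords.** Nonparametric regression, kernel estimators, uniform in bandwidth, empirical processes, Gaussian width, noise stability, perceptron capacity.

## 1 Introduction and statement of the main results

Consider i.i.d. observations $(X_i,Y_i)$, $i\ge1$, with values in $\mathbb R^d\times\mathbb R$, and fix $t\in\mathbb R^d$. Write $m_\varphi(t)$ and $\sigma_\varphi^2(t)$ for the mean and variance of $\varphi(Y)$ given $X=t$. The Nadaraya–Watson estimator of $m_\varphi(t)$ is

$$m_{n,h,\varphi}(t):=\frac{\sum_{i=1}^n\varphi(Y_i)K((t-X_i)/h)}{\sum_{i=1}^nK((t-X_i)/h)}.$$

Einmahl and Mason (2005), and at a fixed point Dony (2008) and Dony and Einmahl (2009), bound the stochastic error of such estimators uniformly over $a_n\le h\le b_n$ and over a VC class of functions $\varphi$. These results concern the worst bandwidth for the worst function. We study the *best* bandwidth for the worst function.

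Call $\varphi$ *missed* if $m_{n,h,\varphi}(t)-m_\varphi(t)$ has the same strict sign for all $h\in[a_n,b_n]$. A plot of the estimate against the bandwidth then lies entirely on one side of the truth. If $K$ is continuous, every function that is not missed has a bandwidth with zero error. This bandwidth depends on the sample and on the truth, unlike the deterministic zero–bias bandwidths of Sain and Scott (2002). Our question is how large a class can be before one of its members is missed.

Let $P_x$ be the law of $Y$ given $X=x$. We assume that, for some $\alpha,\varepsilon_0>0$,

(M) $X$ has a density $f_X$ near $t$, $f_X(t)>0$, and $\|f_X(x)P_x-f_X(t)P_t\|_{TV}=O(|x-t|^\alpha)$,

(K.i) $K\ge0$, $\int K=1$, and $K$ vanishes outside $[-1/2,1/2]^d$,
(K.ii) $K$ is Hölder continuous on $\mathbb R^d$, or is the indicator of this cube (the uniform kernel),

(H.i) $T_n:=d\log(b_n/a_n)\to\infty$,
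(H.ii) $na_n^d\ge n^{\varepsilon_0}$ and $nb_n^{d+2\alpha}\le n^{-\varepsilon_0}$.

The class $\mathcal F_n$ may depend on $n$, and its members have $0<\sigma_\varphi(t)<\infty$. Let $\bar{\mathcal F}_n$ consist of the standardized functions $\bar\varphi:=(\varphi-m_\varphi(t))/\sigma_\varphi(t)$. For some $M_n=n^{o(1)}$ and $0<p<2$ we require that

(F.i) $\bar{\mathcal F}_n$ is pointwise measurable,
(F.ii) $|\bar\varphi|\le M_n$ for all $\varphi\in\mathcal F_n$,
(F.iii) the covering numbers satisfy $\log N(\eta M_n,\bar{\mathcal F}_n,L^2(Q))\le M_n\eta^{-p}$ for $0<\eta\le1$ and all probability measures $Q$.

A uniformly bounded, pointwise measurable VC class qualifies if its VC index and $\sup_\varphi1/\sigma_\varphi(t)$ are $n^{o(1)}$. All these assumptions are in force throughout.

The *Gaussian width* of a subset $A$ of a Hilbert space is $w(A):=\mathbb E\sup_{x\in A}g(x)$, where $g$ is the isonormal process. Let $w_n$ be the width of $\bar{\mathcal F}_n$ in $L^2(P_t)$.

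The kernel enters through the unit vectors $\kappa_s(x):=e^{-s/2}K(xe^{-s/d})/\|K\|_2$ of $L^2(\mathbb R^d)$. The process $Z(s):=g(\kappa_s)$, which appears in Armstrong and Kolesár (2018), is stationary with covariance $\rho(s):=\langle\kappa_0,\kappa_s\rangle\ge0$. Let $\mathcal C_T$ be the set of unit vectors of the form $\int\kappa_s\,\mu(ds)$, with $\mu$ a positive measure on $[0,T]$. Define

$$\theta:=-\lim_{T\to\infty}\frac1T\log\mathbb P\{Z\ge0\text{ on }[0,T]\},\qquad \delta:=\lim_{T\to\infty}\frac{w(\mathcal C_T)^2}{T},\qquad c_K^2:=\int_{\mathbb R}\rho(s)\,ds .$$

The first constant is a persistence exponent; see Aurzada and Simon (2015). Lemma 1 below shows that $0<\delta\le2\theta<\infty$. For the uniform kernel, $\theta=\delta=1/2$ and $c_K=2$.

**Theorem 1.** *Let $p_n$ be the probability that some $\varphi\in\mathcal F_n$ is missed.*

*(i) If $\limsup w_n^2/T_n<\delta$, then $p_n\to0$.*

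*(ii) If $\liminf w_n^2/T_n>2\theta$, then $p_n\to1$.*

For the uniform kernel, the transition thus lies between $T_n=w_n^2$ and $T_n=2w_n^2$, whatever the shape of the class. The next result identifies extreme cases.

**Theorem 2.** *(i) If $\bar{\mathcal F}_n$ consists of all unit vectors of a convex cone in $L^2(P_t)$, then $p_n\to1$ as soon as $\liminf w_n^2/T_n>\delta$.*

*(ii) If $\bar{\mathcal F}_n$ is orthonormal in $L^2(P_t)$, then $p_n\to0$ as soon as $\limsup w_n^2/T_n<2\theta$.*

When $P_t$ has no atoms, the trigonometric system composed with its distribution function yields admissible classes of both kinds, with any prescribed limit of $w_n^2/T_n$. Hence neither constant in Theorem 1 can be improved.

For much larger classes, the shape plays no role to first order.

**Theorem 3.** *If $w_n^2/T_n\to\infty$, then in probability,*

$$\frac{\sqrt{T_n}}{w_n}\,\sup_{\varphi\in\mathcal F_n}\ \inf_{a_n\le h\le b_n}\frac{\sqrt{nh^df_X(t)}\,|m_{n,h,\varphi}(t)-m_\varphi(t)|}{\|K\|_2\,\sigma_\varphi(t)}\longrightarrow c_K .$$

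After a Gaussian approximation, Theorems 1(i) and 2(i) follow from the inequality of Gordon (1985, 1988). They are phase transitions of the convex type studied by Amelunxen et al. (2014). The main contribution is Theorem 1(ii), together with the lower bound in Theorem 3, where convex duality is not available.

If all correlations within the class are non–negative, the Gaussian form of these lower bounds follows from the noise stability inequality of Neeman (2014). That inequality fails for negative correlations. We remove the sign restriction, with no loss in the constant, by combining Neeman's computation and the stochastic calculus approach of Eldan (2015) with Talagrand's positivity principle from spin glass theory.

The argument also gives a statement about the perceptron. Intersect a closed subset of a Euclidean unit sphere, of width $w\to\infty$, with $T$ independent uniformly distributed hemispheres. For fixed $\varepsilon>0$, with probability tending to one,

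$$\text{the intersection is non–empty if }\ T\le\frac{(1-\varepsilon)w^2}{2\log2},\quad\text{and empty if }\ T\ge(2+\varepsilon)w^2. \tag{1}$$

The second half is due in essence to Gordon. Sharper results exist for particular sets, such as the whole sphere (Cover (1965)) and the discrete cube (Ding and Sun (2019)). We are not aware of an earlier proof of the first half for arbitrary sets. Orthonormal sets show that its constant is optimal.

Section 2 gives two applications, and Section 3 contains the proofs.

## 2 Application to conditional probabilities and to the choice of the kernel

Suppose that $P_t$ has no atoms. Split the line into an even number $N_n=n^{o(1)}$ of intervals of equal $P_t$–probability, where $N_n\to\infty$. Let $\mathcal F_n$ consist of the indicators of the unions of $N_n/2$ of these intervals. This class is not convex, and it contains negatively correlated pairs.

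**Theorem 4.** *If $\limsup N_n/T_n<\pi\delta/2$, then with probability tending to one none of these indicators is missed. If $\liminf N_n/T_n>\pi\theta$, then with probability tending to one there is such a union whose conditional probability is overestimated at every $h\in[a_n,b_n]$.*

*Proof.* Here $|\bar\varphi|=1$ and $\log|\mathcal F_n|\le N_n$. With $g_j$ independent standard normal variables,

$$w_n=N_n^{-1/2}\,\mathbb E\sum_{j\le N_n}|g_j-\operatorname{median}(g_1,\dots,g_{N_n})|\sim\sqrt{2N_n/\pi}.$$

The unions are closed under complements, so Theorem 1 gives both claims. ∎

We do not locate the transition for this class within the stated interval.

Next we ask whether a single kernel can be exactly right for several responses. For a probability measure $\mu$ on $[a_n,b_n]$, let $m_{n,\mu,\varphi}(t)$ be the Nadaraya–Watson estimator with weights $\int K((t-X_i)/h)\,\mu(dh)$.

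**Theorem 5.** *Let $\bar\varphi_1,\dots,\bar\varphi_{N_n}$ be orthonormal in $L^2(P_t)$ and uniformly bounded by $n^{o(1)}$, where $N_n=n^{o(1)}$. Consider the event that some $\mu$ gives $m_{n,\mu,\varphi_j}(t)=m_{\varphi_j}(t)$ for all $j\le N_n$. Its probability tends to one if $\limsup N_n/T_n<\delta$, and to zero if $\liminf N_n/T_n>\delta$.*

*Proof.* The vectors $\big(\sum_i\bar\varphi_j(Y_i)K((t-X_i)/h)\big)_{j\le N_n}$, $a_n\le h\le b_n$, form a compact set. A suitable $\mu$ exists exactly when its convex hull contains the origin. By separation, this means that no non–zero linear combination of the $\bar\varphi_j$ is missed. The unit sphere of their span has $N_n-1\le w_n^2\le N_n$. Apply Theorems 1(i) and 2(i). ∎

For the uniform kernel the threshold is $N_n=T_n/2$. This agrees with the threshold of Kabluchko et al. (2017) for the convex hull of a symmetric random walk to contain the origin.

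## 3 Proofs

### 3.1 Gaussian preliminaries

Let $\Phi$ be the standard normal distribution function and $\gamma$ the standard Gaussian measure on $\mathbb R^m$. Put $q(E):=\Phi^{-1}(\gamma(E))$. We use the inequalities of Slepian, Sudakov and Dudley, and Gaussian concentration. In particular, maxima and max–minima of jointly Gaussian variables of unit variance have variance at most one. We also need the following results.

**(G1)** (Gordon (1985).) Let $(U_{ij})$ and $(U'_{ij})$ be finite centered Gaussian arrays whose corresponding rows have the same law, with $\mathbb EU_{ij}U_{kl}\le\mathbb EU'_{ij}U'_{kl}$ for $i\ne k$. Then for all real $u_{ij}$,
$$\mathbb P\{\exists i\,\forall j:U_{ij}\ge u_{ij}\}\ge\mathbb P\{\exists i\,\forall j:U'_{ij}\ge u_{ij}\}.$$

**(G2)** (Gordon (1988).) Let $A,A'$ be finite sets of unit vectors, and let $\Gamma(x,c)$ be a centered Gaussian field with covariance $\langle x,x'\rangle\langle c,c'\rangle$. Then $\mathbb E\min_{x\in A}\max_{c\in A'}\Gamma(x,c)\ge w(A')-w(A)$.

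**(G3)** By the Neyman–Pearson lemma, $|q(E+z)-q(E)|\le|z|$, and the same holds for Cameron–Martin shifts. For convex $E,E'$ and $0<a<1$, one has $q(aE+(1-a)E')\ge aq(E)+(1-a)q(E')$ (Ehrhard (1983)).

**(G4)** (Neeman (2014).) Let $(g_1,\dots,g_k)$ be centered Gaussian, with a covariance matrix $C$ that has unit diagonal and non–negative entries. Let $(G_1,\dots,G_k)$ be centered Gaussian with covariance $C\otimes I_m$. Then for Borel sets $E_i\subset\mathbb R^m$,
$$\mathbb P\{\forall i:G_i\in E_i\}\le\mathbb P\{\forall i:g_i\le q(E_i)\}.$$

**(G5)** (Talagrand's positivity principle, in the uniform form of Panchenko (2007).) For each $\eta>0$ there is $v(\eta)<\infty$ with the following property. Given any unit vectors $z_1,\dots,z_J$, there is a random vector $(\chi_j)_{j\le J}$, a mixture of centered Gaussian vectors with variances at most $v(\eta)^2$, such that for every probability vector $(\nu_j)$ the tilted probabilities $\Omega_j\propto\nu_je^{\chi_j}$ satisfy
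$$\mathbb E\sum_{i,j}\Omega_i\Omega_j\mathbf 1\{\langle z_i,z_j\rangle\le-\eta\}\le\eta .$$

Conditions (K.i) and (K.ii) give $\rho(s)\le Ce^{-|s|/2}$ and $1-\rho(s)\le C|s|^{2\nu}$ for some $0<\nu\le1/2$. We therefore take $Z$ continuous, and set

$$q_T(u):=\Phi^{-1}\big(\mathbb P\{Z\ge u\text{ on }[0,T]\}\big).$$

**Lemma 1.** *(a) There is $\psi_T\in L^2(\mathbb R^d)$ with $\langle\psi_T,\kappa_s\rangle\ge1$ on $[0,T]$ and $\|\psi_T\|\le(1+o(1))\sqrt T/c_K$. Consequently, $q_T$ is $\|\psi_T\|$–Lipschitz, and every positive measure $\mu$ on $[0,T]$ has mass at most $\|\psi_T\|\,\|\int\kappa_s\,\mu(ds)\|$.*

*(b) The limits $\theta$ and $\delta$ exist, and $0<\delta\le2\theta<\infty$.*

*(c) For the uniform kernel, $\theta=\delta=1/2$ and $c_K=2$.*

*Proof.* (a) Take $\psi_T=\int_{-L}^{T+L}\kappa_s\,ds\big/\int_{-L}^L\rho$ with $L=\sqrt T$. The numerator has squared norm at most $(T+2L)c_K^2$. The two consequences follow from (G3) and the Cauchy–Schwarz inequality.

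(b) By Slepian's inequality, $-\log\mathbb P\{Z\ge0\text{ on }[0,T]\}$ is subadditive. It is finite for small $T$ by continuity, so $\theta$ exists and is finite.

For a compact set $I$, let $D(I)$ be the least norm of a function $\psi$ such that $\langle\psi,\kappa_s\rangle\ge Z(s)$ on $I$. The minimax theorem gives $D([0,T])=(\sup_{c\in\mathcal C_T}g(c))_+$, whence

$$w(\mathcal C_T)^2\le\mathbb ED([0,T])^2\le w(\mathcal C_T)^2+1 .$$

These quantities are finite by (a). If $\psi$ and $\psi'$ are admissible for $I$ and $I'$, then $(\psi^2+\psi'^2)^{1/2}$ is admissible for $I\cup I'$, because $\kappa_s\ge0$. So $\mathbb ED([0,T])^2$ is subadditive, and $\delta$ exists.

Every $\psi$ admissible for $[0,T]$ satisfies

$$\sum_{0\le j\le T}Z(j)_+^2\le\sum_{j\in\mathbb Z}\langle\psi,\kappa_j\rangle^2\le\|\psi\|^2\sum_{j\in\mathbb Z}\rho(j),$$

so $\delta>0$. Concentration gives $\mathbb P\{Z\le0\text{ on }[0,T]\}\le\exp(-w(\mathcal C_T)^2/2)$, so $\delta\le2\theta$.

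(c) Here $\rho(s)=e^{-|s|/2}$, so $c_K=2$ and $Z(s)=e^{-s/2}W(e^s)$ for a Brownian motion $W$. The probability defining $\theta$ equals $\pi^{-1}\arcsin e^{-T/2}$, which gives $\theta=1/2$.

Now $D(I)$ is the least value of $\|H'\|_2$ over functions with $H(0)=0$ and $H\ge W$ on $e^I$. For $e^I=\{1,\dots,k\}$, it is the norm of the projection of a standard Gaussian vector onto the cone $\{x_1\ge\dots\ge x_k\ge0\}$. Its second moment is $\frac12\sum_{j\le k}1/j$ (Amelunxen et al. (2014)).

The optimal $H$ is linear between integers. Adding $R\min(x,x^{1/4})$, where $R:=\sup_{j\ge1}j^{-1/4}\operatorname{osc}_{[j,j+1]}W$, makes it admissible on all of $[1,k]$. This increases the norm by at most $CR$, and $\mathbb ER^2<\infty$. Hence $\delta=1/2$. ∎

### 3.2 A lower bound for arbitrary sets

For $x$ in a set of unit vectors, let $Z_x(s)$ be the centered Gaussian field with covariance $\langle x,x'\rangle\rho(s-s')$.

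**Proposition 1.** *Let $A_n$ be finite sets of unit vectors with $w(A_n)\to\infty$, and let $1\le T_n=O(w(A_n)^2)$. Let $u_n\ge0$ satisfy $\limsup\{-q_{T_n}(u_n)/w(A_n)\}<1$. Then for every $\varepsilon>0$,*

$$\mathbb P\Big\{\max_{x\in A_n}\ \min_{0\le s\le T_n}Z_x(s)\ge u_n-\varepsilon(1+u_n)\Big\}\to1 .$$

We begin with a bound that loses a factor $\sqrt2$. It will be applied only to a small part of the noise.

**Lemma 2.** *Let $A\subset\mathbb R^N$ be a finite set of unit vectors and $B$ a standard Gaussian $m\times N$ matrix. Given finitely many unit vectors $\kappa_s\in\mathbb R^m$ with non–negative inner products, put $E_x:=\{z:\langle\kappa_s,z\rangle\ge u_{x,s}\text{ for all }s\}$. If*
$$b:=\mathbb E\max_{x\in A}\{g(x)/\sqrt2+q(E_x)\}>0,$$
*then $\mathbb P\{\exists x\in A:Bx\in E_x\}\ge1-b^{-2}$.*

*Proof.* By (G1), the probability can only decrease if we replace $\langle x,x'\rangle$ by $(1+\langle x,x'\rangle)/2$. These numbers are non–negative. They are the covariances of $(g(x)+g_0)/\sqrt2$, with $g_0$ an independent standard normal variable. By (G4), applied to the complements of the $E_x$, the probability of failure is at most
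$$\mathbb P\Big\{\max_x\big[(g(x)+g_0)/\sqrt2+q(E_x)\big]\le0\Big\}.$$
Chebyshev's inequality bounds this by $b^{-2}$. ∎

*Proof of Proposition 1.* We drop the index $n$ and write $w=w(A)$.

*Step 1: revealing the field gradually.* Fix $0<\lambda<1/4$ such that $q_T(u)\ge-(1-4\lambda)w$ for large $n$. Slepian's inequality and the bound $\Phi(-x)\le e^{-x^2/2}$, $x\ge0$, give

$$q_T(-L)\ge-\Big(2\lceil T\rceil\log\frac1{\mathbb P\{Z\ge-L\text{ on }[0,1]\}}\Big)^{1/2}.$$

Since $T=O(w^2)$, we can fix $0<\tau<\min(\varepsilon,1)$ so small that

$$q_T(-\varepsilon/\sqrt\tau)\ge-\lambda w\quad\text{for large }n. \tag{2}$$

As $A$ is finite and the paths are continuous, it suffices to treat a finite grid of values of $s$, with bounds that do not depend on the grid. We may then regard the $\kappa_s$ as vectors in some $\mathbb R^m$. The convex sets $E_a:=\{z:\langle\kappa_s,z\rangle\ge a\text{ for all }s\}$ satisfy $q(E_a)\ge q_T(a)$.

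By (G1), we may also replace each $x\in A$ by $\tilde x:=(x,\sqrt\lambda)/\sqrt{1+\lambda}$. Put

$$C_{xy}:=\langle\tilde x,\tilde y\rangle,\qquad g_x:=g(\tilde x),\qquad V(\xi):=\mathbb E\max_{x\in A}(g_x+\xi_x)\quad(\xi\in\mathbb R^A).$$

Let $B_r$, $r\ge0$, be a matrix of independent Brownian motions, independent of $g$. For $r<1$ define

$$H(r,z):=q\big((E_u-z)/\sqrt{1-r}\big),\qquad \xi_x(r):=H(r,B_r\tilde x),\qquad D_x:=\nabla_zH(r,B_r\tilde x).$$

Thus $\Phi(\xi_x(r))$ is the conditional probability at time $r$ that $B_1\tilde x\in E_u$. Since $\Phi(H)$ solves the backward heat equation, Itô's formula and (G3) give

$$d\xi_x=\langle D_x,dB_r\,\tilde x\rangle+\tfrac12|D_x|^2\xi_x\,dr,\qquad |D_x|^2\le\frac1{1-r}. \tag{3}$$

Initially $V(\xi(0))=w/\sqrt{1+\lambda}+q(E_u)\ge3\lambda w$. We shall prove that

$$\mathbb P\{V(\xi(1-\tau))\ge\lambda w\}\to1 . \tag{4}$$

*Step 2: a smooth substitute for the maximum.* By Sudakov's inequality, $A$ splits into cells $A^1,\dots,A^J$, each within distance $\lambda/3$ of a center $z_j\in A$, with $\log J\le C_1w^2$. Here $C_1$ depends only on $\lambda$. Set

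$$\zeta:=\frac{\lambda}{2+2\log(1/\tau)},\qquad\beta:=\frac{C_1w}{\zeta},\qquad\beta':=\max(\beta,\log|A|),\qquad\eta:=\min\Big(\frac\lambda3,\frac{\zeta^2}{C_1}\Big).$$

Take $\chi$ from (G5) for these centers and this $\eta$, independent of $g$ and $B$. For $f\in\mathbb R^A$ define

$$F_j(f):=\frac1{\beta'}\log\sum_{x\in A^j}e^{\beta'f_x},\qquad F(f):=\frac1\beta\log\sum_{j\le J}e^{\beta F_j(f)+\chi_j}.$$

Let $\Omega_j\propto e^{\beta F_j+\chi_j}$ be the probabilities of the cells. The derivatives $\omega_x:=\partial_xF$ form a probability vector with $\sum_{x\in A^j}\omega_x=\Omega_j$. For $x\ne y$,

$$\partial_{xy}F=\begin{cases}-\beta\,\omega_x\omega_y,&x,y\text{ in different cells},\\ -\{\beta+(\beta'-\beta)/\Omega_j\}\,\omega_x\omega_y,&x,y\in A^j.\end{cases} \tag{5}$$

If $C_{xy}<0$, then $\langle x,y\rangle<-\lambda$, so the corresponding centers have inner product less than $-\lambda/3$. In particular, $x$ and $y$ lie in different cells. Hence (5) and (G5) give, for every fixed $f$,

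$$\mathbb E\sum_{C_{xy}<0}|\partial_{xy}F(f)|\le\beta\eta\le\zeta w. \tag{6}$$

Put $\Delta:=1+(\log J+2\max_j|\chi_j|)/\beta$. Since $\mathbb E\max_j|\chi_j|\le v(\eta)\sqrt{2\log 2J}=O(w)$, we have $\mathbb E\Delta\le\zeta w+O(1)$. The entropy of a distribution on $k$ points is at most $\log k$. Applying this within the cells and between them gives

$$\max_xf_x-\frac{\max_j|\chi_j|}\beta\le F(f)\le\sum_x\omega_xf_x+1+\frac{\log J+\max_j|\chi_j|}{\beta}.$$

Therefore

$$|F(f)-\max_xf_x|\le\Delta,\qquad\sum_x\omega_x\big(\max_yf_y-f_x\big)\le\Delta. \tag{7}$$

*Step 3: the drift.* Write $\mathbb E'$ for expectation over $(g,\chi)$ only, and put $\Psi(\xi):=\mathbb E'F(g+\xi)$. By (7), $|\Psi-V|\le\mathbb E\Delta$. By (3), the drift of $\Psi(\xi(r))$ is

$$\frac12\sum_x|D_x|^2\xi_x\,\mathbb E'\omega_x+\frac12\sum_{x,y}C_{xy}\langle D_x,D_y\rangle\,\mathbb E'\partial_{xy}F,$$

with the derivatives of $F$ evaluated at $g+\xi(r)$. Gaussian integration by parts gives $\mathbb E'[g_x\omega_x]=\sum_yC_{xy}\mathbb E'\partial_{xy}F$. The drift therefore equals

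$$\frac12\sum_x|D_x|^2\,\mathbb E'[(g_x+\xi_x)\omega_x]-\frac14\sum_{x\ne y}C_{xy}|D_x-D_y|^2\,\mathbb E'\partial_{xy}F. \tag{8}$$

In the second term, including its sign, the pairs with $C_{xy}\ge0$ contribute non–negatively by (5). By (3) and (6), the remaining pairs contribute at least $-\zeta w/(1-r)$.

Let $r^*$ be the first time at which $V(\xi(r))=0$, or $1-\tau$ if that is earlier. Up to time $r^*$, the variable $\max_x(g_x+\xi_x)$ has non–negative $\mathbb E'$–mean and variance at most one. Its negative part thus has mean at most one. By (3) and (7), the first term of (8) is at least $-(1+\mathbb E\Delta)/(2(1-r))$.

The martingale part of $\Psi(\xi(r))$ has differential $\sum_x\mathbb E'\omega_x\,\langle D_x,dB_r\tilde x\rangle$. Its quadratic variation up to time $1-\tau$ is at most $\log(1/\tau)$. Integrating the drift, we obtain

$$V(\xi(r^*))\ge3\lambda w-\big(2+2\log(1/\tau)\big)\zeta w-O_{\mathbb P}(1)=2\lambda w-O_{\mathbb P}(1),$$

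uniformly in the grid. With probability tending to one, the right side exceeds $\lambda w$, which forces $r^*=1-\tau$. This proves (4).

*Step 4: the remaining noise.* We let the process run until time $1+\tau$. Given $B_{1-\tau}$, the event $B_{1+\tau}\tilde x\in E_{u-\varepsilon}$ says that an independent standard Gaussian matrix maps $\tilde x$ into

$$E'_x:=\frac{E_{u-\varepsilon}-B_{1-\tau}\tilde x}{\sqrt{2\tau}}\ \supset\ \frac1{\sqrt2}\cdot\frac{E_u-B_{1-\tau}\tilde x}{\sqrt\tau}+\Big(1-\frac1{\sqrt2}\Big)E_{-\varepsilon/\sqrt\tau}.$$

Ehrhard's inequality and (2) yield

$$q(E'_x)\ge\xi_x(1-\tau)/\sqrt2-(1-1/\sqrt2)\lambda w.$$

On the event in (4), Lemma 2 therefore applies with $b\ge(\sqrt2-1)\lambda w\to\infty$. So with probability tending to one, $B_{1+\tau}\tilde x\in E_{u-\varepsilon}$ for some $x$. Finally, $B_{1+\tau}/\sqrt{1+\tau}$ is a standard Gaussian matrix, and $(u-\varepsilon)/\sqrt{1+\tau}\ge u-\varepsilon(1+u)$. ∎

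### 3.3 Gaussian approximation

For $h=a_ne^{s/d}$ with $0\le s\le T_n$, put

$$Z_n(\varphi,s):=\frac{\sum_{i=1}^n\bar\varphi(Y_i)K((t-X_i)/h)}{\|K\|_2\sqrt{nh^df_X(t)}},$$

and define

$$\Lambda_n^\pm:=\sup_{\varphi\in\mathcal F_n}\inf_{0\le s\le T_n}\{\pm Z_n(\varphi,s)\},\qquad\Lambda_n^*:=\sup_{\varphi\in\mathcal F_n}\inf_{0\le s\le T_n}Z_{\bar\varphi}(s).$$

By (F.iii) and Dudley's theorem, the Gaussian field has a uniformly continuous version.

**Lemma 3.** *For every $\varepsilon>0$, uniformly in $u\in\mathbb R$,*

$$\mathbb P\{\Lambda_n^*\le u-\varepsilon\}-o(1)\le\mathbb P\{\Lambda_n^\pm\le u\}\le\mathbb P\{\Lambda_n^*\le u+\varepsilon\}+o(1).$$

*Proof.* We discretize and smooth, as Chernozhukov et al. (2014) do for suprema; see Peccati and Turchi (2023) for min–max statistics. The symbol $\tilde O$ hides factors $n^{o(1)}$.

By (H.ii), we have $\varepsilon_0<1$, $T_n=O(\log n)$ and $b_n^\alpha\le n^{-\varepsilon_0}$. By (M), the means of $Z_n$ are uniformly $\tilde O(n^{-\varepsilon_0/2})$, and its covariances differ from those of $Z_{\bar\varphi}(s)$ by $\tilde O(n^{-\varepsilon_0})$.

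Let $\eta:=n^{-\varepsilon_0/20}$. Choose an $\eta$–net of $\bar{\mathcal F}_n$ in $L^2(P_t)$ and a grid of mesh $\eta$ in $[0,T_n]$. The logarithm of the size of their product is $\tilde O(\eta^{-2})$.

To control the discretization error we use Theorem 5.2 of Chernozhukov et al. (2014). Suppose that a pointwise measurable class has a bounded envelope $\bar F$, uniform entropy integral $\mathcal J$, and second moments at most $x^2\|\bar F\|_2^2$, where $0<x\le1$. Then the expected supremum of its empirical process is at most

$$C\mathcal J(x)\|\bar F\|_2+C\,\frac{\mathcal J(x)^2\|\bar F\|_\infty}{x^2\sqrt n}. \tag{9}$$

Fix an $s$–interval of length at most two, with largest bandwidth $h_0$. Consider the differences of the functions $\bar\varphi(Y)(h_0/h)^{d/2}K((t-X)/h)$ whose indices are $\eta$–close in both coordinates. They have the envelope $\bar F=CM_n\mathbf 1\{|X-t|_\infty\le h_0/2\}$, with $\|\bar F\|_2\asymp M_nh_0^{d/2}$. By (M), we can take $x=C\eta^\nu$.

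The kernels in this range have polynomial uniform covering numbers by (K.ii). So (F.iii) gives $\mathcal J(x)=\tilde O(x^{1-p/2})$. Divide (9) by $h_0^{d/2}$ and sum over $O(\log n)$ overlapping intervals. The expected discretization error of the centered field is

$$\tilde O\big(\eta^{\nu(1-p/2)}+\eta^{-1}n^{-\varepsilon_0/2}\big)=o(1).$$

Dudley's bound gives the same conclusion for the Gaussian field.

On the finite index set, put $\beta:=\eta^{-3}$ and

$$L(y):=\frac1\beta\log\sum_\varphi\Big(\sum_se^{-\beta y_{\varphi,s}}\Big)^{-1}.$$

This differs from $\max_\varphi\min_sy_{\varphi,s}$ by $\tilde O(\eta)$. Compose $L-u$ with a fixed smooth step function. For $k\le3$, the absolute values of the partial derivatives of order $k$ of the composition sum to $O(\beta^{k-1})$.

Each summand of $Z_n$ has supremum norm at most
$$CM_n\{n\max(a_n,|X_i-t|_\infty)^d\}^{-1/2}\,\mathbf 1\{|X_i-t|_\infty\le b_n\}.$$
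The third moments of these norms sum to $\tilde O((na_n^d)^{-1/2})$, also after centering. For Gaussian summands with the same covariance, the corresponding sum is $\tilde O(\eta^{-3}n^{-1/2})$. Lindeberg's replacement of the summands thus changes the expectation of the composition by

$$\tilde O\big(\beta^2n^{-\varepsilon_0/2}+\beta^2\eta^{-3}n^{-1/2}\big)=o(1).$$

Removing the means costs $\tilde O(n^{-\varepsilon_0/2})$. Correcting the covariances by Gaussian interpolation costs $\tilde O(\beta n^{-\varepsilon_0})$. All bounds are uniform in $u$ and apply equally to $-Z_n$. ∎

Applying (9) with $x=1$ to the kernels alone shows that the density estimator $f_{n,h}(t):=(nh^d)^{-1}\sum_iK((t-X_i)/h)$ satisfies

$$\sup_{a_n\le h\le b_n}|f_{n,h}(t)-f_X(t)|=o_{\mathbb P}(1). \tag{10}$$

So all the estimators are well defined with probability tending to one. On this event, some function is missed exactly when $\max(\Lambda_n^+,\Lambda_n^-)>0$.

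### 3.4 Proofs of Theorems 1–3

For $c=\int\kappa_s\,\mu(ds)\in\mathcal C_{T_n}$, put $\Gamma(x,c):=\int Z_x(s)\,\mu(ds)$. These measures have bounded mass by Lemma 1(a), so (G2) extends to this field by finite approximation. Let $A_n\subset\bar{\mathcal F}_n$ be finite, with $w(A_n)\ge w_n-1$.

*Proof of Theorem 1.* (i) By (G2) and concentration, there is $\varepsilon>0$ such that, with probability tending to one,
$$\inf_{x\in\bar{\mathcal F}_n}\ \sup_{c\in\mathcal C_{T_n}}\Gamma(x,c)\ge\varepsilon\sqrt{T_n}.$$
Lemma 1(a) then gives $\sup_sZ_x(s)\ge\varepsilon c_K/2$ for every $x$. By symmetry, $\mathbb P\{\Lambda_n^*\le-\varepsilon c_K/2\}\to1$. Apply Lemma 3.

(ii) For fixed $u>0$, Lemma 1 gives
$$-q_{T_n}(u)\le\big(\sqrt{2\theta}+u/c_K+o(1)\big)\sqrt{T_n}.$$
For small $u$, Proposition 1 therefore applies to $A_n$ and yields $\mathbb P\{\Lambda_n^*\ge u/2\}\to1$. Apply Lemma 3. ∎

*Proof of Theorem 2.* (i) Use (G2) with the two sets interchanged. For some $\varepsilon>0$, with probability tending to one, $\inf_c\max_{x\in A_n}\Gamma(x,c)\ge\varepsilon\sqrt{T_n}$. By Lemma 1(a), every probability measure $\mu$ on $[0,T_n]$ then satisfies $\max_{x\in A_n}\int Z_x\,d\mu\ge\varepsilon c_K/2$.

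The minimax theorem provides a point $x$ in the convex hull of $A_n$ with $\min_sZ_x(s)\ge\varepsilon c_K/2$. Since $0<\|x\|\le1$ and $x/\|x\|\in\bar{\mathcal F}_n$, we get $\Lambda_n^*\ge\varepsilon c_K/2$. Apply Lemma 3.

(ii) The class is finite by (F.iii). An orthonormal set of size $N\to\infty$ has squared width asymptotic to $2\log N$, so $\limsup T_n^{-1}\log|\bar{\mathcal F}_n|<\theta$. For small $u>0$, Lemma 1 gives
$$\mathbb P\{\Lambda_n^*\ge-u\}\le|\bar{\mathcal F}_n|\,\Phi(q_{T_n}(-u))\to0.$$
Apply Lemma 3. ∎

*Proof of Theorem 3.* The process $x\mapsto T_n^{-1}\int_0^{T_n}Z_x(s)\,ds$ is an isonormal process multiplied by a constant not exceeding $c_K/\sqrt{T_n}$. Hence
$$\Lambda_n^*\le c_K\big(w_n+O_{\mathbb P}(1)\big)/\sqrt{T_n}.$$

Conversely, let $u_n:=(1-\varepsilon)c_Kw_n/\sqrt{T_n}$, which tends to infinity. By Lemma 1,
$$-q_{T_n}(u_n)\le O(\sqrt{T_n})+(1-\varepsilon+o(1))w_n,$$
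so Proposition 1 applies. As $\varepsilon$ is arbitrary, $\sqrt{T_n}\,\Lambda_n^*/w_n\to c_K$ in probability. By Lemma 3, the same holds for $\Lambda_n^\pm$.

For continuous $K$, we have $\sup_\varphi\inf_s|Z_n(\varphi,s)|=\max(\Lambda_n^+,\Lambda_n^-,0)$. For the uniform kernel, the two sides differ by at most the largest jump of $Z_n$, which is almost surely $O(M_n/\sqrt{na_n^d})=o(1)$. The standardized error in the theorem equals $|Z_n(\varphi,s)|\,f_X(t)/f_{n,h}(t)$, and (10) completes the proof. ∎

Finally, to obtain (1), let $\kappa_1,\dots,\kappa_T$ be the standard basis of $\mathbb R^T$ and take $\psi_T=(1,\dots,1)$. Then $\theta=\log2$, $\delta=1/2$ and $c_K=1$. The proof of Proposition 1 and the Gaussian part of the proof of Theorem 1 apply without change.
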